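# A Near-Lossless Sampler for Diverse TSP Tours in the Plane: Compression, Selection, and Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diverse Traveling Salesman Problem (D-TSP) asks for $k$ tours, each at most $c$ times as long as an optimal tour, whose smallest pairwise Jaccard distance is as large as possible. A recent framework samples a pool of tours and selects from it. Its guarantee against the best $k$ tours needs exponentially many samples and loses a factor of two.

Fix $\varepsilon>0$. We consider $n$ cities in the Euclidean plane and $k\le e^{\gamma n}$, where $\gamma>0$ depends on $\varepsilon$, and we allow the length budget to grow by a factor $1+\varepsilon$. In expected polynomial time we compute a pool of $k^{O(1)}$ tours, a bound independent of $n$, that contains a $(1-\varepsilon)$-optimal solution. Such a solution can be found in expected polynomial time from a table of size $k^{O(1)}$, which depends only on $k$ and $\varepsilon$ and is built once in time $k^{O(k)}$. For $c\ge1+\varepsilon$ and well-spread cities, such as uniformly random ones, neither the table nor the larger budget is needed. Removing the table for all planar instances would construct binary codes of asymptotically optimal distance in single-exponential time.

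## 1 Introduction

A planner who asks for several routes usually wants them to fail in different ways, or to be hard to predict. D-TSP formalizes this request. Let $\Omega_c$ be the set of tours at most $c$ times as long as an optimal one. The task is to choose $k$ of them with the largest possible minimum Jaccard distance. We write $D_k^*(S)$ for the best value attainable inside a set $S$ of tours.

Lo et al. [2026] first sample a pool $\mathcal P$ and then select from it greedily, which attains $D_k^*(\mathcal P)/2$. To ensure $D_k^*(\mathcal P)=D_k^*(\Omega_c)$ they use about $|\Omega_c|\ln k$ uniform samples, exponentially many in general. Their second guarantee uses $O(k)$ samples, but it assumes a sampler that rarely produces two close tours, and they train that sampler heuristically. They leave open whether D-TSP has a guaranteed approximation algorithm, and whether the factor two can be improved for tours.

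**Contributions.** Our algorithms are for cities in the plane, fixed $\varepsilon>0$, and $2\le k\le e^{\gamma n}$ with a small constant $\gamma>0$. They run in expected time polynomial in the input size and $k$. Unless stated otherwise, their tours lie in $\Omega_{(1+\varepsilon)c}$.

- **Sampling can be made nearly lossless.** We compute a pool of $k^{O(1)}$ tours with $D_k^*(\mathcal P)\ge(1-\varepsilon)D_k^*(\Omega_c)$ (Theorem 5.9).
- **One table solves selection for all instances.** Given a table of size $k^{O(1)}$ that depends only on $k$ and $\varepsilon$, we return $k$ tours of value at least $(1-\varepsilon)D_k^*(\Omega_c)$ (Theorem 6.1). The table takes time $k^{O(k)}$ to build. Without it we reach the factor $1-\varepsilon$ against the best $k^{O(1)}$ tours (Theorem 6.2).
- **Well-spread instances have an ordinary approximation scheme.** Suppose that $c\ge1+\varepsilon$ and that the optimal tour is $\Omega(\sqrt n)$ times the diameter, as it is for uniformly random cities. Then we attain $(1-\varepsilon)D_k^*(\Omega_c)$ inside $\Omega_c$ itself, with no table (Theorem 6.3).
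- **The remaining obstacle lies in coding theory.** A table-free scheme for all planar instances would construct binary codes of asymptotically optimal distance in single-exponential time (Theorem 6.4).

Tours cannot simply be cut into cells and recombined. A long thin ring of cities can be traversed by an odd or an even number of strands, and that choice cannot be changed locally. We show that, up to a small error, all such choices fit into a tree of bounded height. We then show that $O(\log k)$ bits per tour suffice to imitate the lengths and overlaps of any $k$ tours. The exponents and $1/\gamma$ grow extremely fast as $\varepsilon\to0$, so the results are theoretical and we report no experiments.

## 2 Related Work

**Diverse solutions.** Most approximation results concern the sum of the pairwise distances [Gao et al. 2022; Hanaka et al. 2022]. For that objective, Gálvez et al. [2025] give bicriteria schemes for knapsack and for planar independent set and vertex cover; their TSP algorithm takes exponential time. De Berg et al. [2025] determine the worst-case price of two edge-disjoint tours.

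For the minimum distance in an explicit metric, the greedy rule attains $1/2$, and improving on this is NP-hard [Ravi et al. 1994]. With $k$ part of the input, Goswami et al. [2026] obtain $1/6$ for matroid bases and note a connection with codes. Chakraborty et al. [2026] use independent random choices to obtain nearly optimal sets of median strings when the diameter is large.

**Techniques.** Light spanners were brought to Euclidean TSP by Rao and Smith [1998]. Klein [2008] contracts a light edge set of a planar spanner to reach bounded treewidth. We follow that plan, but apply the treedepth theorem of Dvořák and Sereni [2020] to the dual graph.

Romero et al. [2021] show that constraint structures of bounded treedepth and bounded signature are close, in optimal value, to structures of bounded size. Theorem 4.3 is in the same spirit, but it must preserve about $k^2$ quantities at once. Its logarithm comes from sampling, as in Althöfer [1994]. Our reduction from codes uses strips with two traversals, an idea of Itai et al. [1982].

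## 3 Problem Definition

### 3.1 Tours and distance

The input has $n$ cities with rational coordinates in the plane. A tour $\pi$ is a Hamiltonian cycle, $C(\pi)$ is its length, and $C^*$ is the smallest length. Let $\Omega_c=\{\pi:C(\pi)\le cC^*\}$ for $c\ge1$. The *overlap* $a=a(\pi,\pi')$ of two tours is their number of common edges. Their Jaccard distance satisfies

$$
d=\frac{2(n-a)}{2n-a}\ \ge\ \frac{n-a}{n},\qquad \frac1{2n}\le-\frac{\partial d}{\partial a}\le\frac2n. \tag{1}
$$

**Definition 3.1 (D-TSP).** Let $D(\Pi)$ be the smallest distance between two tours of $\Pi$. Let $D_k^*(S)$ be the maximum of $D(\Pi)$ over the $k$-subsets of $S$, or $0$ if $|S|<k$. D-TSP asks for a $k$-subset of $\Omega_c$ attaining $D_k^*(\Omega_c)$.

Our algorithms are randomized and always return a correct answer. *Polynomial time* means expected time polynomial in the input size and $k$, for fixed accuracy. Lengths are needed only approximately, and we ignore their bit precision.

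### 3.2 Additive error suffices

**Lemma 3.2 (Slack creates diversity).** For each $\varepsilon\in(0,1)$ there is $\gamma>0$ such that $D_k^*(\Omega_{1+\varepsilon})\ge\varepsilon/20$ whenever $2\le k\le e^{\gamma n}$.

*Proof.* Mark $\lfloor n/4\rfloor$ disjoint runs of four consecutive cities on an optimal tour. Swapping the middle cities of a run replaces two edges and adds at most twice the middle edge. Keep the $g=\lfloor\varepsilon\lfloor n/4\rfloor/2\rfloor$ runs with the shortest middle edges. Any set of swaps among them adds at most $\varepsilon C^*$.

For small $\gamma$, the number $n$ is large and $g\ge\varepsilon n/10$. Two random sets of swaps differ in fewer than $g/4$ runs with probability at most $e^{-g/8}<k^{-2}$. Hence some $k$ of these tours have $n-a\ge g/2$ for every pair, and (1) applies. ∎

**Remark 3.3 (Conventions).** We use a small working accuracy $\xi$, with $1/\xi$ an integer. *Bounded* means at most a function of $\xi$. In proofs, $O(\cdot)$ hides absolute constants and $O_\xi(\cdot)$ hides bounded ones. Since $2\le e^{\gamma n}$, we may assume that $n$ exceeds any bounded quantity. Using the approximation scheme of Arora [1998], we rescale so that

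$$
n/(1+\xi)\le cC^*\le n. \tag{2}
$$

Except in Theorem 6.3, we first replace $c$ by $(1+\varepsilon/2)c$ and take $\xi$ to be a small multiple of $\varepsilon^2$. The benchmark does not decrease, and by Lemma 3.2 it is now at least $\varepsilon/40$. By (1), it therefore suffices to find tours of length $n+O(\xi n)$ whose largest overlap exceeds the benchmark's by $O(\xi n)$. Such tours are automatically distinct.

## 4 Compressing a Tree Model

**Definition 4.1 (Tree model).** A tree model has a rooted tree with $N$ nodes and at most $h$ nodes on each root path, an alphabet $[q]$, and two scores. A *labeling* $x$ assigns a letter to each node. The *view* $x[v]$ is the sequence of letters from the root to $v$. A *score* is a function

$$
f(x,y)=\sum_v f_v(x[v],y[v]),
$$

given by its tables $f_v$. A score may ignore its second argument.

In this section all table entries lie in $[0,1]$. Fix $\delta\in(0,1)$ and $k\ge2$. Here *bounded* refers to $h$, $q$ and $\delta$.

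### 4.1 Profiles and classes

The *type* of a node consists of its depth and its tables, rounded down to multiples of $\delta$. Let $N_v$ be the size of the subtree of $v$.

We define *profiles* from the bottom up. For a profile $\rho$, let $\nu_v(\rho)$ be the sum of $N_u/N_v$ over the children $u$ of $v$ with profile $\rho$. Put $\nu_v(*)=1/N_v$. Then $\nu_v$ is a probability distribution on a bounded set of symbols. Partition the simplex of such distributions into boundedly many cells of total variation diameter at most $\delta/h$. The profile of $v$ is its type together with the cell containing $\nu_v$. By induction, the number of profiles is bounded.

Put $\eta=\delta^2/\ln(8k^2)$. A node is *heavy* if $N_v>\eta N$ and *light* otherwise. There are at most $h/\eta$ heavy nodes. For each heavy node and each profile, greedily group the light children of that profile into *bundles*. Each bundle has total subtree size at most $2\eta N$, and all but the last have more than $\eta N$. The *forest* of a bundle is the union of its members' subtrees.

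The nodes are partitioned into *classes* as follows.

- Each heavy node is a class.
- Each bundle is a class.
- For each class of light nodes and each profile, the children of its members with that profile form a class, if there are any.

The classes form a tree, and the nodes of a class share a type. The number of bundles is a bounded multiple of $1/\eta$, and each forest has boundedly many classes. So the number $L$ of classes is at most a bounded multiple of $\ln k$. A labeling is *compressed* if it is constant on each class.

### 4.2 Imitating $k$ labelings at once

**Lemma 4.2 (Independent bundles).** Let $(y_1,\dots,y_k)$ be a random tuple of labelings. Suppose that it is fixed on the heavy nodes, and that its restrictions to different forests are independent. With probability at least $1/2$, every $f(y_i,y_j)$ is within $\delta N$ of its mean, for both scores.

*Proof.* The forests contribute independent terms. Their ranges have length at most $2\eta N$ each and at most $N$ in total. By Hoeffding's inequality, one deviation has probability at most $2e^{-\delta^2/\eta}=1/(4k^2)$. There are $2k^2$ events. ∎

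**Theorem 4.3 (Compression).** For any labelings $x_1,\dots,x_k$ there are compressed labelings $y_1,\dots,y_k$ such that $y_i=x_i$ on the heavy nodes and

$$
|f(y_i,y_j)-f(x_i,x_j)|\le4\delta N
$$

for all $i,j$ and both scores.

*Proof.* We work with the rounded tables, which accounts for $2\delta N$ of the error.

Choose a random representative of each class, from the top down. A heavy node represents itself. In a bundle, choose a member with probability proportional to its subtree size. In any other class, choose in the same way among the members that are children of the parent class's representative. If there are none, the class has no representative.

Write $\mathrm{rep}(u)$ for the representative of the class of $u$. Set $y_i(u)=x_i(\mathrm{rep}(u))$, or $y_i(u)=1$ if $\mathrm{rep}(u)$ is undefined. The same representatives are used for every $i$. When $v=\mathrm{rep}(u)$ is defined, its ancestors represent those of $u$, and so

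$$
f_u(y_i[u],y_j[u])=f_v(x_i[v],x_j[v]). \tag{3}
$$

Let $u$ be a uniform node of one forest, independent of the representatives. We can generate $u$ by a descent. Start at a member $u_0$ of the bundle, chosen by subtree size. At $u_t$, draw a symbol from $\nu_{u_t}$. Stop if it is $*$, and otherwise move to a child with that profile, chosen by subtree size.

Reveal $v_t=\mathrm{rep}(u_t)$ along the way. This sequence follows the same rule, except that its symbol is drawn from $\nu_{u_t}$ instead of $\nu_{v_t}$. The two nodes share a profile, so these laws are within $\delta/h$ of each other. Coupling at most $h$ steps shows that $\mathrm{rep}(u)$ is within total variation distance $\delta$ of a uniform node of the forest.

By (3), the mean of $f(y_i,y_j)$ is therefore within $\delta N$ of $f(x_i,x_j)$. Different forests use independent choices, so Lemma 4.2 completes the proof. ∎

## 5 Encoding Tours and Decoding Labelings

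**Theorem 5.1 (Tours as labelings).** Assume (2) and that $n$ is large in terms of $\xi$. There are bounded $h,q,\Lambda$ for which one can compute, in polynomial time, a tree model with $N=\Lambda n$ nodes. Its scores $\mathrm{cost}(x)$ and $\mathrm{ov}(x,y)\le n$ have table entries in $[0,\Lambda]$. There is also a randomized polynomial-time decoder $x\mapsto\pi(x)$, and the following hold.

1. Each $\pi\in\Omega_c$ has a labeling $x_\pi$ such that, for all $\pi,\pi'\in\Omega_c$,
$$
\mathrm{cost}(x_\pi)\le C(\pi)+O(\xi n),\qquad \mathrm{ov}(x_\pi,x_{\pi'})\le a(\pi,\pi')+O(\xi n).
$$
2. Always $C(\pi(x))\le\mathrm{cost}(x)+O(\xi n)$.
3. If $x$ and $y$, possibly equal, have cost at most $2n$ and are decoded independently, then $a(\pi(x),\pi(y))\le\mathrm{ov}(x,y)+O(\xi n)$ with probability at least $1-e^{-\xi^3n/8}$.

Sections 5.1–5.4 give the proof.

### 5.1 A plane graph that carries all tours

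**Rounding.** Move each city to the nearest point of $\xi\mathbb Z^2$. Every tour changes in length by at most $2\xi n$. An occupied lattice point is a *site*. A city is *crowded* if its site holds at least $1/\xi$ cities, and *plain* otherwise. An edge is plain if both its ends are. An edge is *long* if its length exceeds $\xi^{-2}$, and *short* otherwise. A tour of length at most $2n$ has at most $2\xi^2n$ long edges.

**Thinning.** Choose a bounded $\Delta\ge1/\xi$ that is at least the number of plain cities within distance $\xi^{-2}$ of any site. *Keep* the first $2\Delta$ cities of each site, or all of them if there are fewer. Every plain city is kept.

Given $\pi\in\Omega_c$, rename the crowded cities within each site so that those joined to a plain city by a short edge are kept. There are at most $2\Delta$ of these per site. Then shortcut the cities that are not kept. The resulting tour $\bar\pi$ has length at most $C(\pi)+2\xi n\le2n$. A new plain edge replaces a path that begins with a long edge. Hence

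$$
\bar\pi\text{ has at most }2\xi^2n\text{ plain edges outside }\pi. \tag{4}
$$

**Squares.** Partition the lattice into squares of $s\times s$ points. There are $O_\xi(n)$ short pairs of kept cities, and a random offset separates each with probability at most $2\xi^{-3}/s$. Choose a bounded $s\ge2$ and an offset that separates at most $\xi^2n$ of them. Every $\bar\pi$ then has at most $3\xi^2n$ edges between different squares.

**The graph.** The greedy $(1+\xi)$-spanner of a planar point set has length at most a bounded multiple of the minimum spanning tree [Narasimhan and Smid 2007]. Take this spanner on the sites; its length is $O_\xi(n)$. Cut each of its edges longer than $2$ into parts of length between $1$ and $2$, and round the cut points to the lattice. The result has $O_\xi(n)$ segments and stretch $1+O(\xi)$.

For each occupied square, add all segments between its lattice points. Let $G$ be the plane graph formed by the union of all these segments, with a vertex at every endpoint and crossing. Each segment joins lattice points and has bounded length, so it meets boundedly many distinct others. Thus $G$ is connected and has $m=O_\xi(n)$ edges, each of bounded length.

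The segments added for one square form a subgraph called its *tile*. Tiles have bounded size and are vertex-disjoint. Each is 2-connected, since it arises from a subdivided grid by adding paths between distinct vertices.

A *route* is a nonnegative integer vector on the edges that, read as a multigraph, has even degrees and has all sites in one component.

### 5.2 Contracting to bounded bonds

Graphs may now have loops and parallel edges. A *block* is a loop, a bridge, or a maximal 2-connected loopless subgraph, where two parallel edges count as 2-connected. A *bond* is a minimal nonempty edge cut. Deleting or contracting edges cannot increase the size of the largest bond.

**Theorem 5.2 (Dvořák and Sereni [2020], Lemma 5 and Corollary 32).** For every integer $j\ge2$, a planar graph with nonnegative vertex weights has a vertex set of at most $1/j$ of the total weight whose deletion leaves treedepth $t=O(j^3\log j)$. In particular, no path on $2^t$ vertices remains.

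A set with the last property and at most $2/j$ of the weight can be found in polynomial time. The layering of Baker [1994] removes at most $1/j$ of the weight and leaves bounded treewidth. Standard dynamic programming then finds a lightest set meeting all paths on $2^t$ vertices.

Apply this to the dual of $G$, weighting each vertex by its degree. Let $Z_0$ consist of the edges whose duals meet a deleted vertex, so that $|Z_0|\le4m/j$. Bonds of $G/Z_0$ are dual cycles avoiding $Z_0$. They have at most $b=2^t$ edges.

Let $Z$ be $Z_0$ together with every tile that shares a vertex with it, and call the other tiles *intact*. Choose a bounded $j$ so large that $Z$ has length at most $\xi n$ and the squares of non-intact tiles hold at most $\xi n$ kept cities.

Put $G'=G/Z$, and regard the images of the sites as its sites. Its bonds have at most $b$ edges. Intact tiles share no vertex with $Z$, so they remain 2-connected in $G'$.

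The next lemma is the dual form, for graphs, of a result of Seymour on longest matroid circuits (see Ding et al. [1995]). Appendix A gives a proof.

**Lemma 5.3.** Deleting a largest bond from a 2-connected graph leaves only smaller bonds.

We can now build the tree. Its root is $G'$, and the root's children are the blocks of $G'$. Each other node $K$ has a *core* $K^\circ$. If $K$ has one edge, then $K^\circ=K$. Otherwise $K^\circ$ is a largest bond of $K$, found by enumeration, together with the intact tiles that contain an edge of this bond. The children of $K$ are the blocks of $K-E(K^\circ)$.

By 2-connectivity, an intact tile stays inside one node at each level until it enters a core. The cores have bounded size and partition $E(G')$. The tree has at most $m+1$ nodes, and by Lemma 5.3 we may take $h=b+1$.

### 5.3 Tasks and menus

A node may have arbitrarily many children. We must coordinate their parity and connectivity with boundedly many choices.

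**Definition 5.4 (Tasks and menus).** A *task* on a graph $K$ consists of vertex sets $T$ and $R$ and a family of disjoint nonempty vertex sets, called *groups*. The members of the groups are *terminals*. A vector $X\in\{0,1,2\}^{E(K)}$ *solves* the task if:

- its set of odd-degree vertices is $T$;
- each group lies in one component of $X$;
- each vertex of $R$ is connected in $X$ to a terminal.

The *order* of a task is the number of vertices that are terminals or lie in $T$. A task is *simple* if it has at most one group.

Suppose $E(K)$ is partitioned into subgraphs. A *menu* is a list of *items*. Each item gives a task to each subgraph, in such a way that any solutions of these tasks combine into a solution of the original task. The menu *covers* $X$ if the restrictions of $X$ solve all tasks of some item.

To *raise* an edge is to change its multiplicity from $0$ to $2$. Raising turns solutions into solutions.

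**Lemma 5.5 (Splitting).** Let $K$ be the edge-disjoint union of $K_1,\dots,K_r$. Let $S$ contain $T$, the terminals, and all vertices shared by two of these subgraphs. There is a menu that covers every solution, has size bounded in terms of $r$ and $|S|$, and uses tasks of order at most $|S|$.

*Proof.* An item is specified by a set $S'\subseteq S$ containing the terminals and, for each $i$, a set $T_i\subseteq S\cap V(K_i)$ and a partition of $S'\cap V(K_i)$ into groups. We put $R_i=R\cap V(K_i)$. The item is listed if the $T_i$ sum to $T$ modulo two and, in the join of the partitions, each original group lies in one part and each part contains an original terminal. Under these conditions, solutions of the new tasks combine into a solution.

Given a solution $X$, let $S'$ consist of the vertices of $S$ connected to a terminal. Read $T_i$ and the groups off the degrees and components of $X|_{K_i}$. A path can change subgraph only at a vertex of $S$, so this item is listed and covers $X$. ∎

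In a connected graph, a *piece* is a connected union of blocks. All paths from a vertex $v$ to a piece $P$ enter $P$ at the same vertex, the *gate* of $v$ in $P$. To *project* a task onto $P$, replace $R$ and the groups by their gates, merging groups that meet. Replace $T$ by the set of vertices that are the gate of an odd number of its members. Projection does not increase the order.

**Lemma 5.6 (Projection).** Partition the edges of a connected graph into pieces. Suppose that the task is simple, or that all terminals lie in one piece. Then $X$ is a solution if and only if it solves every projected task.

*Proof.* All simple paths between two vertices cross the same pieces between the same gates. So two vertices are connected in $X$ exactly when, for every piece $P$, their gates are connected in $X|_P$.

Summing degrees over the vertices with a given gate shows that the odd set of $X|_P$ is the projection of the odd set of $X$. These projections determine the set, because the whole vertex set and the complement of any one vertex are disjoint unions of fibers of gate maps.

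This proves the forward direction, and the converse for parities and groups. For the rest of the converse, take $v\in R$. If the task is simple, the gates of $v$ are connected to those of any fixed terminal. If all terminals lie in $P_0$, choose the terminal that serves the gate of $v$ in $P_0$. It works in every other piece, because there all terminals have the same gate. ∎

**Lemma 5.7 (Bounded menus).** For all $\sigma$ and $\delta>0$ there is $\sigma'$ with the following property. Every task of order at most $\sigma$ on a graph $K$ has a menu over the blocks of $K$ with at most $\sigma'$ items and tasks of order at most $\sigma'$. The menu covers every solution after at most $\delta|E(K)|$ edges are raised. It is computable in polynomial time, and it has at most one item if the task is simple.

*Proof.* If a group meets two components, use the empty menu. Otherwise treat the components separately and take the product of their menus, checking isolated vertices directly. A simple task needs one item, by Lemma 5.6. At most $\sigma$ components carry a task that is not simple. So assume that $K$ is connected and the task is not simple.

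Let $K_0$ be the smallest piece containing all terminals. By Lemma 5.6, give each block outside $K_0$ its projected task. It remains to treat the projected task on $K_0$.

The block tree of $K_0$ has at most $\sigma$ leaves, so its blocks split into at most $\sigma$ chains. Greedily cut each chain into maximal runs that are single blocks or have at most $\delta|E(K)|/\sigma$ edges. Two consecutive runs together exceed this size. We obtain at most $\sigma+2\sigma/\delta$ pieces, and fewer shared vertices than pieces.

Apply Lemma 5.5 to these pieces. Keep only the items that give a simple task to every piece with more than one block. Project those simple tasks onto their blocks, using Lemma 5.6.

Now let $X$ be a solution on $K_0$. While some piece with more than one block meets two components of $X$ that contain terminals, raise all its unused edges. Each step merges two such components, so fewer than $\sigma$ steps occur, and at most $\delta|E(K)|$ edges are raised. Afterwards, the vertices of such a piece that are connected to terminals are connected to each other, necessarily inside the piece. The item that covers $X$ in Lemma 5.5 is therefore one that we kept. ∎

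### 5.4 The labels and the decoder

A *pattern* on an intact tile is a set of disjoint paths, possibly single cities, that covers the kept cities of its square. A tile has boundedly many patterns. For a collection $F$ of patterns, let $F_e$ count the segments of $F$ that cover the edge $e$.

**Labels.** Give the root the task with $T=\emptyset$, with $R$ the set of sites, and with one site as its only terminal. Its solutions are the routes of $G'$ with entries at most $2$. The root's *options* are the items of Lemma 5.7.

At any other node $K$ with a given task, apply Lemma 5.5 to $K^\circ$ and $K-E(K^\circ)$. Then apply Lemma 5.7 to the second part. An option consists of a resulting item, a solution of the task on the core, and a pattern for each tile in the core. We choose $\delta$ so that any $h\delta m$ edges have total length at most $\xi n$.

By induction on depth, the orders, the number of options, and the number of tasks that can arise at a node are all bounded. Working upwards, discard each option that gives some child a task with no remaining option. A letter of $[q]$ selects one of the remaining options for the current task; several letters may select the same one.

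Thus every labeling $x$ determines a route $X$ of $G'$ and patterns $F$. Their restrictions to the core of $v$ depend only on $x[v]$. Conversely, take any patterns and any route with entries at most $2$. The nodes of one level are edge-disjoint, so after raising at most $\delta m$ edges per level, this pair arises from a labeling.

**Scores.** Let $\bar X_e$ be the least integer that is at least $\max(X_e,F_e)$ and has the parity of $X_e$. Let $|e|$ be the length of $e$, and let $p(F)$ be the number of paths in $F$. Put

$$
\mathrm{cost}(x)=\sum_{e\in E(G')}\bar X_e|e|+\frac{p(F)}{\xi}.
$$

Let $\mathrm{ov}(x,y)$ count the plain edges common to the patterns of $x$ and $y$. Both are sums of bounded terms over the cores. Add dummy leaves below the root so that $N=\Lambda n$.

**Lemma 5.8 (From a route to a tour).** Let $F$ consist of $p$ disjoint paths covering the kept cities, each lying in one square. Let $Y$ be a route of $G$ with $Y_e\ge F_e$ for all $e$. In polynomial time one can find a tour of the kept cities that is no longer than $Y$ and has at most $3p$ edges outside $F$.

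*Proof.* Regard the paths as walks in $G$, and put $J_e=Y_e-F_e$. Form a bipartite graph on the walks and the components of $J$, including isolated vertices. Join a walk to a component if they share a vertex. Since $Y$ connects the sites, all walks lie in one component of this graph.

Take a minimal tree containing the walks. Its other nodes have degree at least two, so it has at most $2p-2$ edges. For each tree edge, cut the walk at one shared vertex. This leaves at most $3p$ subwalks.

Treat each subwalk as a single edge or loop. Together with $J$ these form a multigraph with even degrees, and all subwalks lie in one component. An Euler tour of that component traverses each subwalk without interruption. List the cities as they occur on their own subwalks, assigning cities at a cut to one side of it. Only edges between different subwalks can lie outside $F$, and the triangle inequality bounds the length. ∎

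*Proof of Theorem 5.1.* **Part 1.** Let $F$ consist of the edges of $\bar\pi$ inside the squares of intact tiles, with one edge removed if they form a cycle. Then $p(F)\le3\xi^2n+1$.

Draw $F$ in the tiles and send the other edges of $\bar\pi$ along the rounded spanner. This gives a route $Y$ of $G$ of length at most $C(\pi)+O(\xi n)$, with $Y_e\ge F_e$. Restrict it to $G'$, and reduce each positive entry to $1$ or $2$ according to its parity. After raising edges of total length at most $\xi n$, this route and $F$ arise from a labeling $x_\pi$.

We have $\bar X_e=2$ on raised edges and $\bar X_e\le Y_e$ elsewhere. This gives the cost bound, and (4) gives the overlap bound.

**Part 2.** Each component of $Z$ contains an even number of vertices that have odd degree under $\bar X$. We can therefore give the edges of a spanning forest of $Z$ multiplicities in $\{1,2\}$ that make all degrees even. This extends $\bar X$ to a route of $G$ and adds length at most $2\xi n$.

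Add the kept cities of non-intact tiles to $F$ as one-city paths, and apply Lemma 5.8. Reinsert each remaining city directly after a kept city of its site. Split each site of crowded cities into packets of between $1/\xi$ and $2/\xi$ cities, and permute each packet uniformly and independently. Neither step changes the length. Undoing the rounding adds at most $2\xi n$. The result is $\pi(x)$.

**Part 3.** If $\mathrm{cost}(x)\le2n$, then Lemma 5.8 was applied to at most $3\xi n$ paths. So $\pi(x)$ has at most $9\xi n$ plain edges outside its patterns. The two decoded tours thus share at most $\mathrm{ov}(x,y)+18\xi n$ plain edges.

For the other edges, fix $\pi(y)$. Consider an edge $uv$ of the first tour before the packets are permuted, with $u$ crowded. Given the image of $v$, the image of $u$ is uniform among at least $1/\xi-1$ cities. The edge therefore lands in $\pi(y)$ with probability at most $4\xi$.

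There are at most $\xi n$ packets, and each affects at most $4/\xi$ edges. By the bounded-differences inequality [McDiarmid 1989], more than $5\xi n$ non-plain edges are shared with probability at most $e^{-\xi^3n/8}$. ∎

### 5.5 The end-to-end guarantee

Let $r=1/\xi$. Apply Section 4 to the scores divided by $\Lambda$, with $\delta=\xi/\Lambda^2$ and with $k+r$ in place of $k$. There are $q^L=k^{O_\xi(1)}$ compressed labelings. Any list of at most $k+r$ tours $\pi_i\in\Omega_c$ has compressed labelings $y_i$ that agree with $x_{\pi_i}$ on the heavy nodes and satisfy

$$
\mathrm{cost}(y_i)\le C(\pi_i)+O(\xi n),\qquad \mathrm{ov}(y_i,y_j)\le a(\pi_i,\pi_j)+O(\xi n). \tag{5}
$$

Call a compressed labeling *admissible* if it obeys this cost bound with $n$ in place of $C(\pi_i)$.

**Theorem 5.9 (A near-lossless pool).** For each $\varepsilon\in(0,1)$ there are $\gamma,\Gamma>0$ with the following property. Given $n$ cities in the plane, $c\ge1$ and $2\le k\le e^{\gamma n}$, one can compute in polynomial time a set $\mathcal P\subseteq\Omega_{(1+\varepsilon)c}$ of at most $k^\Gamma$ tours with

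$$
D_k^*(\mathcal P)\ge(1-\varepsilon)D_k^*(\Omega_c).
$$

Moreover, for all $\pi_1,\dots,\pi_k\in\Omega_c$ there are $\pi'_1,\dots,\pi'_k\in\mathcal P$ with $a(\pi'_i,\pi'_j)\le a(\pi_i,\pi_j)+\varepsilon n$ for all $i\ne j$.

*Proof.* Decode each admissible labeling $k$ times independently, and let $\mathcal P$ collect the results. For small $\gamma$, a union bound shows that Part 3 of Theorem 5.1 holds for all pairs of decodings with probability at least $1/2$. We check this and repeat if necessary.

Given $\pi_1,\dots,\pi_k$, take $y_i$ from (5) and let $\pi'_i$ be the $i$-th decoding of $y_i$. Overlaps grow by $O(\xi n)$, and every tour in the pool has length at most $n+O(\xi n)$. Remark 3.3 gives the claims. ∎

Uniform sampling from $\mathcal P$ therefore captures a $(1-\varepsilon)$-optimal set within $k^\Gamma\ln(k/p)$ draws, with probability at least $1-p$. Greedy selection from $\mathcal P$ attains $(1-\varepsilon)D_k^*(\Omega_c)/2$.

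## 6 Selection and Its Limits

Each algorithm below finds $k$ labelings and decodes them independently, repeating until Part 3 of Theorem 5.1 holds for every pair.

### 6.1 One table for all instances

**Theorem 6.1 (Approximation scheme with a table).** For each $\varepsilon\in(0,1)$ there are $\gamma,\Gamma>0$ with the following property. For each $k\ge2$ there is a table of at most $k^\Gamma$ bits, depending only on $k$ and $\varepsilon$ and computable in time $k^{\Gamma k}$. Given this table, any $c\ge1$, and any $n$ cities in the plane with $k\le e^{\gamma n}$, one can find in polynomial time a set $\Pi\subseteq\Omega_{(1+\varepsilon)c}$ of $k$ tours with

$$
D(\Pi)\ge(1-\varepsilon)D_k^*(\Omega_c).
$$

*Proof.* The *sketch* of an instance records the tree of classes, the type of each class $\kappa$, and the integers $\lfloor|\kappa|L/(\delta N)\rfloor$. An ordered tree on $L$ nodes takes $2L$ bits, and each type takes boundedly many. The integers sum to at most $L/\delta$, so we write them in unary. A sketch thus has $O_\xi(\log k)$ bits, and there are $k^{O_\xi(1)}$ possible sketches.

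For compressed labelings, the sketch determines $\mathrm{cost}/n$ and $\mathrm{ov}/n$ up to $2\delta\Lambda^2=2\xi$. For each possible sketch, consider the labelings of its classes whose estimated cost is at most the admissible bound plus $2\xi n$. The table stores a $k$-tuple of these, if there is one, that minimizes the largest estimated overlap between two entries. It is found by trying all $q^{kL}$ tuples.

Given an instance, we compute its sketch and decode the stored tuple. The labelings supplied by (5) for an optimal set were among the candidates. So the stored tuple has costs at most $n+O(\xi n)$, and its largest overlap exceeds the optimum by $O(\xi n)$. ∎

With $k$ in unary, achieving this guarantee is therefore not NP-hard unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. In general metrics, by contrast, any factor above $1/2$ is NP-hard.

### 6.2 Selection without a table

We now use uniform crossover [Syswerda 1989] on the bundles. The analysis is the averaging argument behind the Plotkin bound.

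**Theorem 6.2 (Crossover).** For each $\varepsilon\in(0,1)$ there are $\gamma>0$ and an integer $\Gamma\ge1$ with the following property. Given $n$ cities in the plane, $c\ge1$ and $2\le k\le e^{\gamma n}$, one can find in polynomial time, with no table, a set $\Pi\subseteq\Omega_{(1+\varepsilon)c}$ of $k$ tours with $D(\Pi)\ge(1-\varepsilon)D^*_{k^\Gamma}(\Omega_c)$.

*Proof.* If $k\le r$, try all $k$-tuples of admissible labelings and use (5). Now let $k>r$.

Choose $\Gamma$ with $k^\Gamma\ge rq^L$, and take $\gamma$ small enough that Remark 3.3 applies to $k^\Gamma$. Consider an optimal set of $k^\Gamma$ tours, with largest overlap $a^*$. Some $r$ of their labelings agree on the heavy nodes. By (5), there are $r$ admissible labelings that agree on the heavy nodes and have pairwise overlap at most $a^*+O(\xi n)$. We find the best such tuple $y_1,\dots,y_r$ by trying all $q^{rL}$ possibilities.

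An *offspring* keeps the common heavy labels. On each forest, it copies an independently and uniformly chosen $y_i$. Its expected cost is the average cost of the $y_i$. Two independent offspring have expected overlap

$$
\frac1{r^2}\sum_{i,j}\mathrm{ov}(y_i,y_j)\le a^*+O(\xi n)+\frac nr=a^*+O(\xi n).
$$

Draw $k$ offspring. By Lemma 4.2, all costs and overlaps are within $\xi n$ of their means with probability at least $1/2$. Repeat until this holds, and decode. ∎

**Theorem 6.3 (Well-spread cities).** For all $\varepsilon,\beta\in(0,1)$ there is $\gamma>0$ with the following property. Consider $n$ cities in the plane with diameter at most $C^*/(\beta\sqrt n)$. If $c\ge1+\varepsilon$ and $2\le k\le e^{\gamma n}$, one can find in polynomial time, with no table, a set $\Pi\subseteq\Omega_c$ of $k$ tours with $D(\Pi)\ge(1-\varepsilon)D_k^*(\Omega_c)$.

For uniformly random cities in a square, the hypothesis on the diameter holds with an absolute constant $\beta$, with probability tending to one [Beardwood et al. 1959].

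*Proof.* Here $c$ is left unchanged, and bounded quantities may also depend on $\beta$. By (2), the diameter is at most $\sqrt n/\beta$.

We first change the choice of $Z_0$. Before forming $G$, add a square grid of bounded spacing $\lambda$ that follows lattice lines, passes through a site, and encloses the drawing. Its length is $O(n/(\beta^2\lambda))$. Regard it as a union of lattice segments of length $\xi$. Each of these is cut into boundedly many edges, with a bound independent of $\lambda$. So for large $\lambda$, the grid edges can serve as $Z_0$ in Section 5.2.

Now $Z$ is connected, and each block of $G'$ lies in one grid cell. Every subtree below the root therefore has bounded size. For small $\gamma$, the root is the only heavy node. Its task is simple, so it has one option, and we fix its letter. All labelings then agree on the heavy nodes.

Take $\min(k,r)$ tours of an optimal $k$-set, together with a shortest tour. Apply (5) to them, and let $y_0$ be the labeling of the shortest tour. Then $\mathrm{cost}(y_0)\le(1-\varepsilon/2)n+O(\xi n)$.

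In each of the other labelings, overwrite each forest by $y_0$ independently with probability $\theta=\sqrt\xi$. By Lemma 4.2, some outcome has all costs at most $(1-\theta\varepsilon/2+O(\xi))n$, while the overlaps grow by $O(\theta n)$. Take $\xi$ to be a small multiple of $\varepsilon^4$. Then these costs are at most $(1-\theta\varepsilon/4)n$.

Run the algorithm of Theorem 6.2 with this bound as its cost threshold. The outcome just described is one of its candidate tuples. By (2), the decoded tours have length at most

$$
(1-\theta\varepsilon/4+O(\xi))n\le cC^*.
$$

Their value is at least $D_k^*(\Omega_c)-O(\theta)$, and $D_k^*(\Omega_c)\ge\varepsilon/20$ by Lemma 3.2. ∎

### 6.3 A limit from coding theory

Let $d^*(g,k)$ be the largest minimum Hamming distance of $k$ words in $\{0,1\}^g$.

**Theorem 6.4 (Removing the table constructs codes).** Suppose that for every $\varepsilon$ there is $\gamma>0$ for which the guarantee of Theorem 6.1 can be achieved in polynomial time with no table. Then for each fixed $\theta>0$ there is an algorithm that, given $g$ and $2\le k\le2^g$, finds $k$ words of length $g$ at pairwise distance at least $d^*(g,k)-\theta g$. Its expected time is polynomial in $g$ and $k$.

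The proof is in Appendix B. At constant rate, this algorithm runs in time $2^{O(g)}$, and we know of no construction with that guarantee. The greedy code of Gilbert [1952] is fast enough, but whether its relative distance is asymptotically optimal is a long-standing question. The theorem is a reduction, not a proof that the table is necessary.

## 7 Conclusion

For cities in the plane and $k\le e^{\gamma n}$, a slightly larger budget makes the sampling stage of D-TSP solvable almost without loss, using $k^{O(1)}$ tours. Selection then depends on the instance only through $O(\log k)$ bits, so one table serves all instances.

We have not removed the table in general, and Theorem 6.4 shows what doing so would imply. Two further questions remain open: whether the exponent can be made polynomial in $1/\varepsilon$, and whether the results extend to higher dimensions, where planar duality is unavailable.

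## Appendix A: Deleting a largest bond

*Proof of Lemma 5.3.* Let a largest bond have $b$ edges and connected sides $U$ and $\bar U$. Suppose the graph induced on $U$ has a bond with at least $b$ edges and sides $U_1,U_2$. The case of $\bar U$ is symmetric.

If both $U_1$ and $U_2$ have an edge to $\bar U$, the edges leaving $U_1$ form a bond with more than $b$ edges. So assume that $U_1$ has no edge to $\bar U$.

No single vertex of $U_2$ separates $U_1$ from $\bar U$. By Menger's theorem, $U_2$ contains two disjoint paths, each adjacent to both $U_1$ and $\bar U$. Grow them into a partition of $U_2$ into connected sets $W$ and $W'$. The cuts around $U_1\cup W$ and $U_1\cup W'$ are both bonds. Writing $e(\cdot,\cdot)$ for the number of edges between two sets, their sizes sum to

$$
e(U_1,U_2)+e(U_2,\bar U)+2e(W,W')>2b.
$$

This contradicts the choice of $b$. ∎

## Appendix B: The coding instance

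**Chains.** Column $j$ of a *chain* has two horizontal *bars*, each running from abscissa $8j$ to $8j+5$. The *inner* and *outer* bars have heights $0$ and $8$ when $j$ is even, and heights $4$ and $-4$ when $j$ is odd. The cities are the endpoints of the bars.

Call a pair of cities *tight* if its distance is $5$, and *loose* otherwise. Loose pairs have distance at least $8$. The tight pairs are the bars and three pairs between each two consecutive columns: two *diagonals*, each joining an outer city to an inner one, and one *rung* joining the inner cities. An outer city has at most two tight neighbors.

A chain has two traversals.

- *State 0* uses all bars and diagonals. It consists of two end-to-end paths.
- *State 1* uses the outer bars, diagonals and rungs. It is one end-to-end path, once the two leftover end cities are attached by edges of length $8$.

**Construction.** We prove the bound $d^*-O(\theta g)$, which suffices. Assume that $1/\theta$ is an integer. Let $M$ be a sufficiently large constant such that $M'=\theta M$ is an integer.

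Draw a row of $g$ adjacent rectangles of width $8M+40$ and height $8M'+40$. Along each horizontal side place a chain of $M$ columns. Along each of the $g+1$ vertical sides place a rotated chain of $M'$ columns. Each chain starts $20$ units from its corner, so cities of different chains are at least $8$ apart. We have $n=\Theta(gM)$ and $C^*\ge5n$.

For $w\in\{0,1\}^g$, put both horizontal chains of rectangle $i$ in state $w_i$. Put the vertical chain after rectangle $i$ in state $w_i\oplus w_{i+1}$, for $0\le i\le g$, where $w_0=w_{g+1}=0$. Viewed as edges between corners, the paths form a connected multigraph with even degrees. An Euler tour joins them into a tour $\pi_w$ of length $5n+O(g)$. Counting inner bars and rungs gives

$$
n-a(\pi_w,\pi_{w'})=2M\,|w\oplus w'|\pm O(\theta gM). \tag{6}
$$

**Structure.** Let $\pi$ be a tour of length $5n+O(\theta^2gM)$. We find $w$, in polynomial time, such that $\pi$ and $\pi_w$ differ in $O(\theta gM)$ edges.

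A loose edge of length $\ell$ exceeds $5$ by at least $3\ell/8$. So the loose edges of $\pi$ have total length $O(\theta^2gM)$.

Let $I_i$ be the horizontal midline of rectangle $i$, shortened by $M'$ at each end. A disk of radius $M'/2$ around any of its points lies in the rectangle and contains no city. If $\pi$ meets $I_i$, the rectangle therefore contains at least $M'/2$ of loose length. This happens for only $O(\theta g)$ rectangles, and for those we set $w_i$ arbitrarily. For the others, let $w_i$ be the parity of the winding number of $\pi$ around the points of $I_i$. It equals the parity of the number of crossings of any generic ray from $I_i$.

In such a rectangle, consider a column directly above or below $I_i$. Suppose that no loose edge of $\pi$ meets the vertical strip spanned by this column and its two neighbors. Then the outer cities of these three columns use both their tight edges. The vertical ray from $I_i$ through the middle of the column can cross only the column's two bars. Hence the inner bar is used exactly when $w_i=0$, and otherwise both adjacent rungs are used. So $\pi$ and $\pi_w$ have the same edges at the column's four cities.

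A loose edge of length $\ell$ excludes $O(\ell)$ columns from this argument. The excluded rectangles, the columns beyond the ends of the $I_i$, and the vertical chains hold $O(\theta gM)$ cities. This proves the claim.

*Proof of Theorem 6.4.* Run the assumed algorithm with $\varepsilon=\theta^2$ and $c=1+\theta^2$. For large $M$, every $\pi_w$ lies in $\Omega_c$, and $k\le2^g\le e^{\gamma n}$.

The output tours have length $5n+O(\theta^2gM)$. Apply (6) to an optimal code and use (1). It follows that every pair of output tours satisfies

$$
n-a\ge2M\,d^*(g,k)-O(\theta gM).
$$

Convert each output tour into a word as above. Since $n-a$ is half the Hamming distance between edge sets, it is a metric. The triangle inequality and (6) then show that the words have pairwise distance at least $d^*(g,k)-O(\theta g)$. ∎
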